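# Random design regression from $m$ weighted averages: exact minimax rates under the $\mathbb L^p$ risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** In regression with known random design, a wavelet estimator uses the data only through averages $n^{-1}\sum_iY_iw(X_i)$. We ask what can be achieved with $m$ such averages when the weights $w$ are chosen freely. For $p\ge2$ and Besov balls, we find the optimal rate for every $m\le n$, with deterministic and with randomized weights. The rate is exact up to constants, except in boundary cases where a logarithmic gap remains. Besides the minimax rate and a noiseless width, it contains a third term, depending on $nm$. When this term dominates, adaptation to the smoothness has a logarithmic cost, which we determine.

## 1. Motivations

Wavelet thresholding reduces a sample to a list of empirical coefficients and then works with this list alone. The $\mathbb L^p$ block thresholding estimator of Chesneau (2007a) keeps about $(n/\log n)^{1/2}$ coefficients. It is minimax, or nearly so, over the Besov balls $B^s_{\pi,r}$ with $s>1/\pi+1/2$. Each coefficient is a weighted average of the responses, so it can be updated online and merged across subsamples. What is the best rate attainable from *any* $m$ weighted averages? In particular, is the restriction on $s$ due to the wavelets, or to the number of averages?

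Two extreme cases are classical. With all the data, the rates go back to Donoho et al. (1995); see Chesneau (2007b) for random design. With $m$ noiseless linear functionals, they are given by Gelfand widths (Kashin (1977), Gluskin (1983), Vybíral (2008)) and their Monte Carlo analogues (Mathé (1991), Heinrich (1992)). DeVore et al. (2025) connect the noisy and noiseless theories for point samples. Sketching and memory constraints in regression have been studied under quadratic loss by Yang et al. (2017), Zhang and Simon (2022) and Quan and Lin (2022). For sparse vectors, compression is known to amplify noise, an effect called noise folding (Arias-Castro and Eldar (2011); see also Candès and Davenport (2013)). To our knowledge, the joint dependence on $n$ and $m$ over Besov balls under the $\mathbb L^p$ risk has not been determined.

This paper makes three contributions.

- *The rates.* They are not the maximum of the two classical answers. A third term appears when $p>\pi(s+1)$.
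- *The number of averages.* We find the least number needed for minimax estimation. It can be polynomially smaller than the number of wavelet coefficients needed. In the sparse zone, however, $s\ge1/\pi+1/2$ is necessary for every method that uses $O((n/\log n)^{1/2})$ averages.
- *Adaptation.* Where the third term dominates, not knowing $s$ amounts exactly to dividing $m$ by $\log n$.

The delicate point is that deterministic weights, evaluated at a random design, yield random functionals of $f$. Width lower bounds therefore do not apply directly. A reweighting lemma shows that this randomness cannot replace randomized weights, however irregular the weights may be.

Section 2 sets out the model and the estimators, Section 3 states the results, and Section 4 proves them.

## 2. Model, Wavelet bases and Estimators

### 2.1. The model

Let
$$Y_i=f(X_i)+z_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. on $[0,1]$ with a known density $g$, bounded above and away from zero. The $z_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $\mathbb X=(X_1,\dots,X_n)$. For $2\le p<\infty$, the risk is $R(\hat f,f)=(\mathbb E\|\hat f-f\|_p^p)^{1/p}$.

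The statistician chooses measurable weights $w=(w_1,\dots,w_m):[0,1]\to\mathbb R^m$ and retains only
$$T_l=n^{-1}\sum_{i=1}^nY_iw_l(X_i),\qquad l=1,\dots,m.$$
The weights are *fixed* if they are deterministic. They are *random* if they are drawn independently of the sample; the risk then includes this draw. We write $\mathcal R^{\rm fix}(n,m)$ and $\mathcal R^{\rm ran}(n,m)$ for the infimum, over such weights and over estimators based on $(w,T)$, of the maximal risk on a Besov ball. Our lower bounds hold even if the estimator is also given $\mathbb X$.

### 2.2. Wavelets and Besov balls

Let $\psi_{-1,0}=1$ and $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be a periodized orthonormal basis generated by a bounded, compactly supported wavelet. Write $\beta_j=(\int f\psi_{j,k})_k$, and $|\cdot|_q$ for the $\ell_q$ norm. At each level the supports have bounded overlap, $|\psi_{j,k}|\le C2^{j/2}$, and
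$$\Big\|\sum_ka_k\psi_{j,k}\Big\|_p\le C2^{j(1/2-1/p)}|a|_p,\qquad 2^{j(1/2-1/p)}|\beta_j|_p\le C\|f\|_p.\tag{2.1}$$

Throughout, $1\le\pi,r\le\infty$ and $s>\max(1/\pi,1/2)$. Put
$$\sigma=s-1/\pi,\qquad s'=\sigma+1/p,\qquad 1/\pi'=1-1/\pi.$$
The ball $B^s_{\pi,r}(M)$ consists of the $f$ for which $(2^{j(\sigma+1/2)}|\beta_j|_\pi)_j$ has $\ell_r$ norm at most $M$. Its elements are uniformly bounded and satisfy
$$|\beta_j|_\pi\le R_j:=M2^{-j(\sigma+1/2)}.$$
The constants $c$, $C$ and those implicit in $\lesssim$, $\asymp$ do not depend on $n$, $m$, $j$ or $f$.

### 2.3. The estimators

Let $\hat\beta_{j,k}=n^{-1}\sum_iY_ig(X_i)^{-1}\psi_{j,k}(X_i)$ and $\xi_j=\hat\beta_j-\beta_j$. Every linear combination of the $\hat\beta_{j,k}$ is an admissible average. Fix a level, put $N=2^j$ and drop the index $j$. Given $t>0$, we estimate $\beta$ by one of three rules.

**(W) Whole level.** Store $\hat\beta$ and return $\tilde\beta_k=\hat\beta_k1_{\{|\hat\beta_k|>t\}}$.

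**(H) Hashing.** A *row* consists of independent uniform labels $b(l)\in\{1,\dots,B\}$ and signs $\epsilon_l$, $0\le l<N$. It stores the $B$ sums $\sum_{l:b(l)=b}\epsilon_l\hat\beta_l$, and provides the estimates
$$V_k=\epsilon_k\sum_{l:\,b(l)=b(k)}\epsilon_l\hat\beta_l.$$
Take the median $\beta_k^*$ of $V_k$ over several independent rows and return $\tilde\beta_k=\beta^*_k1_{\{|\beta_k^*|>t\}}$.

**(M) Matrix.** Store $A\hat\beta$ for a fixed matrix $A$. Return the minimizer of least Euclidean norm, over $\{|b|_\pi\le R\}$, of
$$\Phi(b)=\big|\big(|A^TA(\hat\beta-b)|-t/2\big)_+\big|_2,$$
where the inner absolute value and positive part act coordinatewise.

*Comments:*

- Rule (H) uses the CountSketch of Charikar et al. (2002). Rule (M) is a variant of the Dantzig selector of Candès and Tao (2007).
- As in Delyon and Juditsky (1996), level-dependent thresholds avoid superfluous logarithms. The tuning uses $(s,\pi,p,M)$, except in Theorem 3.2.

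## 3. Main results

Set
$$\alpha_1=\frac s{2s+1},\qquad\alpha_2=\frac{s'}{2\sigma+1},\qquad\alpha_3=\frac{s'}{2\sigma+2},\qquad\varphi_n=n^{-\alpha_1}+\Big(\frac{\log n}n\Big)^{\alpha_2}.$$
For $p\ne\pi(2s+1)$, $\varphi_n$ is the minimax rate from the full sample. The Gelfand exponent is
$$\kappa=\begin{cases}\min(s,s'),&\pi\ge2,\\ \min(s-1/2+1/p,\ \pi's'/2),&\pi<2.\end{cases}$$

**Theorem 3.1.** *Suppose that $p\notin\{\pi(s+1),\pi(2s+1)\}$. For $n$ large enough, uniformly in $1\le m\le n$,*
$$\mathcal R^{\rm ran}(n,m)\asymp\varphi_n+m^{-s}+\Big(\frac{\log n}{nm}\Big)^{\alpha_3}.$$
*If moreover $\pi\ge2$, or $\pi>1$ and $s\ne1-1/p$, then*
$$\mathcal R^{\rm fix}(n,m)\asymp\varphi_n+m^{-\kappa}+\Big(\frac{\log n}{nm}\Big)^{\alpha_3}.$$
*In the excluded cases the lower bounds still hold, and the upper bounds hold up to a power of $\log n$.*

Solving for $m$ gives the following consequence.

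**Corollary 3.1.** *Outside the excluded cases, the least number of random averages with which the rate $\varphi_n$ can be attained has order*
$$m_n^{\rm ran}=\begin{cases}n^{1/(2s+1)},&p<\pi(s+1),\\ n^{\alpha_1/\alpha_3-1}\log n,&\pi(s+1)<p<\pi(2s+1),\\ (n/\log n)^{1/(2\sigma+1)},&p>\pi(2s+1).\end{cases}$$
*For fixed weights it has order $m_n^{\rm ran}+\varphi_n^{-1/\kappa}$.*

A truncated wavelet series needs $\varphi_n^{-1/\min(s,s')}$ terms to reach this rate. All three numbers may differ. For $s=1$, $\pi=3/2$ and $p=5/2$, they are $n^{1/3}$ for random weights, $n^{10/27}$ for fixed weights and $n^{5/11}$ for wavelets.

*Comments on the condition $s>1/\pi+1/2$.* In the sparse zone $p>\pi(2s+1)$ the three numbers coincide. There, $O((n/\log n)^{1/2})$ averages allow minimax estimation if and only if $s\ge1/\pi+1/2$. Apart from its endpoint, the condition of Chesneau (2007a) is thus forced by the number of averages. For $p=2$ and $\pi>1$ it is not: of order $n^{1/(2s+1)}$ fixed averages suffice throughout our range of $s$.

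The next theorem concerns unknown smoothness.

**Theorem 3.2.** *Let $n$ be large enough and $1\le m\le n$.*

*(i) Given $M'$, there are $m$ random weights and an estimator, depending only on $(n,m,p,g,M')$, such that for every ball $B^s_{\pi,r}(M)$ and every $f$ in it with $\|f\|_\infty\le M'$,*
$$R(\hat f,f)\le C(\log n)^C\big(n^{-\alpha_1}+n^{-\alpha_2}+m^{-s}\big)+C\Big(\frac{\log^2n}{nm}\Big)^{\alpha_3}.$$

*(ii) Fix $(\pi,r,M)$ and $\max(1/\pi,1/2)<s_1<s_2$. For any $m$ random weights, there is $s\in[s_1,s_2]$ such that every estimator based on them has maximal risk at least $c(\log^2n/(nm))^{\alpha_3}$ on $B^s_{\pi,r}(M)$.*

Suppose that $m=\lfloor n^b\rfloor$ and $(1+b)\alpha_3<\min(\alpha_1,\alpha_2,bs)$ on $[s_1,s_2]$. Then the two bounds match, and adaptation costs exactly the factor $(\log n)^{\alpha_3}$. This happens, for example, for $b=1/2$, $\pi=3/2$, $p=4$ and $s$ near $1$.

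## 4. Proofs

Theorem 3.1 follows from two propositions. Let $\kappa_*=s$ for random weights and $\kappa_*=\kappa$ for fixed weights. Note that $\kappa_*\le s$.

**Proposition 4.1.** *Outside the excluded cases, there is $\delta>0$ with the following property. Let $j_0\ge1/\delta$ be an integer, $\rho=2^{-sj_0}$ and $\ell=\log(1/\rho)$. If*
$$\rho^{-1/\alpha_1}+\ell\rho^{-1/\alpha_2}\le\delta n,\qquad\rho^{-1/\kappa_*}+\ell\rho^{-1/\alpha_3}/n\le\delta m,\tag{4.1}$$
*then some estimator based on $m$ averages has maximal risk at most $C\rho$.*

**Proposition 4.2.** *In all cases, the minimax risk is at least $c\{\varphi_n+m^{-\kappa_*}+(\log n/(nm))^{\alpha_3}\}$.*

Indeed, (4.1) holds when $\rho$ is a large multiple of the announced rate, because then $\ell\lesssim\log n$. If this forces $j_0<1/\delta$, the estimator $0$ suffices.

We use two known inequalities. Write $\|Z\|_{(q)}=(\mathbb E|Z|_2^q)^{1/q}$.

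**Lemma 4.1** (Giné et al. (2000), Proposition 3.1). *Let $Z_1,\dots,Z_n$ be i.i.d. centered vectors with $\mathbb E\langle v,Z_1\rangle^2\le a^2|v|_2^2$ for all $v$. For $q\ge2$ and an absolute constant $C$,*
$$\Big\|\sum_iZ_i\Big\|_{(q)}\le C\Big(\mathbb E\Big|\sum_iZ_i\Big|_2+a\sqrt{nq}+q\big\|\max_i|Z_i|_2\big\|_{(q)}\Big).$$

**Lemma 4.2** (Tropp (2015), Theorem 5.1.1). *Let $U_i\in\mathbb R^d$ be independent with $|U_i|_2^2\le\Lambda$, and let $G=\sum_iU_iU_i^T$. Then $\mathbb E\|G\|\le2\|\mathbb EG\|+\Lambda\log d$. If $\mathbb EG=nI$, then $\mathbb P(\lambda_{\min}(G)\le n/2)\le de^{-n/(8\Lambda)}$.*

The summands of $n\xi_j$ have $a\le C$ and norm at most $C2^{j/2}(1+|z_i|)$. Also $\|\max_i|z_i|\|_{(q)}\lesssim\sqrt{q+\log n}$. Hence, for $2^j\le n/\log^4n$ and $2\le q\le\log^2n$, Lemma 4.1 gives
$$\|\langle v,\xi_j\rangle\|_{(q)}\le C\sqrt{q/n}\,|v|_2,\qquad\|\xi_j\|_{(q)}\le C\sqrt{(2^j+q)/n}.\tag{4.2}$$

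### 4.1. Proof of Proposition 4.1

Store all the levels $j\le j_0$ and use them without thresholding. This takes $O(\rho^{-1/s})$ averages. By (2.1) and (4.2), the error on these levels is $O(\sqrt{2^{j_0}/n})=O(\rho)$. If $\pi\ge p$, discarding the other levels costs $O(\rho)$, and the proof is complete.

Assume now that $\pi<p$, and put $\eta=1/\pi-1/p=s-s'$. Let
$$j_1=\lfloor j_0s/s'\rfloor,\qquad j_*=\lfloor j_0s/(s-1/2+1/p)\rfloor.$$
Discarding the levels above $j_1$ costs $O(2^{-j_1s'})=O(\rho)$. Since $2^{j_1}\le n^{1/(2\sigma+1)}$, (4.2) applies to the remaining levels.

• *The tuning.* For $j_0<j\le j_1$, let $\omega_j=1+\operatorname{dist}(j,\{j_0,j_*,j_1\})$ and
$$K_j=\big(\omega_j^22^{-js'}/\rho\big)^{1/\eta},\qquad t_j=R_jK_j^{-1/\pi},\qquad q_j=\lceil C_0(1+j-j_0)\rceil.$$
We choose $C_0\ge p$ large, then a constant $C_1$ large, and finally $\delta$ small. We have $K_j=\omega_j^{2/\eta}2^{j_0-(j-j_0)s'/\eta}\ge1$, so that
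$$2^j3^{-q_j}\le K_j,\qquad\sum_k\min(|\beta_{j,k}|,t_j)^p\le K_jt_j^p.\tag{4.3}$$
It suffices to obtain, at each of these levels,
$$\mathbb E|\tilde\beta_j-\beta_j|_p^p\lesssim K_jt_j^p.\tag{4.4}$$
Indeed, $2^{j(1/2-1/p)}K_j^{1/p}t_j=M\rho\,\omega_j^{-2}$, and these terms sum to $O(\rho)$.

Apart from a power of $\omega_j$, the sequence $t_j^{-2}$ is geometric with ratio $2^{(p-\pi(2s+1))/(p-\pi)}$. Its values at $j_0$ and $j_1$ have orders $\rho^{-1/\alpha_1}$ and $\rho^{-1/\alpha_2}$. For $2^jt_j^{-2}$, the ratio is $2^{2(p-\pi(s+1))/(p-\pi)}$ and the end values have orders $\rho^{-1/s-1/\alpha_1}$ and $\rho^{-1/\alpha_3}$.

Neither ratio equals one, so each sum is dominated by one of its ends. Since $q_j\lesssim\ell$, (4.1) gives
$$\sum_j\frac{q_j}{t_j^2}\lesssim\delta n,\qquad\sum_j\frac{q_j2^j}{nt_j^2}\lesssim\delta m,\qquad\sum_jq_jK_j\lesssim\rho^{-1/s}.\tag{4.5}$$
We drop the index $j$ when working at one level.

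• *Thresholding, and rule (W).* Suppose that an estimate of $\beta_k$ has an error $\zeta$ with $\|\zeta\|_{(q)}\le t/6$. Then
$$\mathbb E|\zeta|^p1_{\{|\zeta|>t/2\}}\le t^p3^{-q}.\tag{4.6}$$
After thresholding at $t$, the error is at most $|\zeta|+t$ if $|\beta_k|>t/2$. Otherwise it is at most $|\beta_k|+|\zeta|1_{\{|\zeta|>t/2\}}$. If this holds for every $k$, then (4.3) yields (4.4).

By (4.2) and (4.5), $\|\xi_k\|_{(q)}\le t/100$. So rule (W) satisfies (4.4) at every level. For fixed weights and $\pi\ge2$, we apply it up to $j_1$. This takes $O(\rho^{-1/s'})=O(\rho^{-1/\kappa})$ averages, as required.

• *Random weights.* Condition on the sample and consider one row. The variable $V_k-\hat\beta_k$ is symmetric. Bound the probability of a collision with an entry larger than $x$, and apply Chebyshev's inequality to the other entries. This gives
$$\mathbb P(|V_k-\hat\beta_k|>x)\le\frac{\sum_l\min(\hat\beta_l^2,x^2)}{Bx^2}\le Q(x):=\frac2B\Big(\Gamma(x)+\frac{|\xi|_2^2}{x^2}\Big),\tag{4.7}$$
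where $\Gamma(x)=(R/x)^\pi$ if $\pi\le2$, and $\Gamma(x)=N^{1-2/\pi}(R/x)^2$ if $\pi>2$.

Use rule (H) with $4q+1$ rows and
$$B=\big\lceil C_1\big(\Gamma(t)+N/(nt^2)\big)\big\rceil.$$
If $\pi\le2$, then $\Gamma(t_j)=K_j$. If $\pi>2$, then apart from a power of $\omega_j$, $\Gamma(t_j)$ is geometric, starts from $2^{j_0}$, and has ratio $2^{1-2sp/(p-\pi)}<1$. By (4.5), the total number of averages is $O(\delta m)$, hence at most $m$.

Put $\Xi=n|\xi|_2^2/N$. For $x\ge t/100$ we have $Q(x)\le200C_1^{-1}(1+\Xi)t/x$. The median deviates from $\hat\beta_k$ by more than $x$ only if at least $2q+1$ rows do. This has conditional probability at most $(4Q(x))^{2q}$.

Since $4q\le\min(N,\log^2n)$, (4.2) gives $\mathbb E(1+\Xi)^{2q}\le C^{2q}$. Thus, for $C_1$ large,
$$\mathbb P(|\beta_k^*-\hat\beta_k|>x)\le\big(t/(100x)\big)^{2q},\qquad x\ge t/100.$$
Integrating gives $\|\beta_k^*-\hat\beta_k\|_{(q)}\le t/50$. Hence $\|\beta_k^*-\beta_k\|_{(q)}\le t/6$, and (4.4) follows.

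• *Fixed weights, $1<\pi<2$.* We need the following lemma, proved below.

**Lemma 4.3.** *Let $1\le K\le\mu\le N$, with $\mu$ an integer and $\mu\ge C_2K\log(eN/K)$ for a large absolute constant $C_2$. There is a $\mu\times N$ matrix $A$ with unit columns and $\|A\|\lesssim\sqrt{N/\mu}$ such that, for $t=RK^{-1/\pi}$ and every $h$ with $|h|_\pi\le2R$,*
$$|h|_p\lesssim K^{1/p}t+RN^{1/\pi'}\mu^{-1/2}+\big|(|A^TAh|-t)_+\big|_2.$$

Use rule (W) for $j\le j_*$, at a cost of $O(\rho^{-1/\kappa})$ averages. For $j_*<j\le j_1$, put
$$G_j=\rho^{-2}2^{2j(1-1/p-s)},\qquad\mu_j=\Big\lceil C_1\Big(q_jK_j+\frac{q_j2^j}{nt_j^2}+\omega_j^4G_j\Big)\Big\rceil.$$
The sequence $G_j$ is geometric with ratio different from one. Its values at $j_*$ and $j_1$ have orders $\rho^{-1/(s-1/2+1/p)}$ and $\rho^{-2/(\pi's')}$. Together with (4.5), this gives $\sum_j\mu_j\lesssim\delta m$.

If $\mu_j\ge2^j$, use rule (W). Otherwise use rule (M) with the matrix of Lemma 4.3, which applies because $\log(e2^j/K_j)\lesssim q_j$. The error $h=\tilde\beta-\beta$ satisfies $|h|_\pi\le2R$ and
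$$\big|(|A^TAh|-t)_+\big|_2\le\Phi(\tilde\beta)+\Phi(\beta)\le2\Phi(\beta).$$
The term $\omega_j^4G_j$ in $\mu_j$ ensures that $RN^{1/\pi'}\mu^{-1/2}\le K^{1/p}t$.

Each row of $A^TA$ has norm $O(\sqrt{N/\mu})$. By (4.2), each entry $\zeta$ of $A^TA\xi$ therefore has $\|\zeta\|_{(q)}\le t/6$. Hölder's inequality and (4.6) give
$$\mathbb E\Phi(\beta)^p\le N^{p/2}3^{-q}t^p\le Kt^p.$$
For $p=2$, the last inequality is (4.3). For $p>2$, it holds for $C_0$ large, because $j>j_*$ implies $j-j_0\ge j(1/2-1/p)/s$. This proves (4.4). □

In the excluded cases, a geometric ratio may equal one, which multiplies the corresponding sum by a power of $\ell$. If $\pi=1$, the last sum in the proof of Lemma 4.3 contributes a factor $(\log N)^{3/2}$, which we offset by multiplying $G_j$ by $\ell^3$. Enlarging $\rho$ by a power of $\log n$ absorbs these factors. This proves the last assertion of Theorem 3.1.

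*Proof of Lemma 4.3.* Put $\Delta_b=C\sqrt{b\log(eN/b)/\mu}$. There is a matrix with entries $\pm\mu^{-1/2}$ such that
$$\big||Av|_2-1\big|\le\Delta_b$$
for all $b\le N$ and all unit vectors $v$ with at most $b$ nonzero entries. This is the usual restricted isometry bound; it follows from Theorem 5.39 of Vershynin (2012) and a union bound over supports. Taking $b=N$ bounds $\|A\|$.

Let $S=\{k:|h_k|>4t\}$. Then $b_0:=|S|\le K$ and $|h_{S^c}|_p\lesssim K^{1/p}t$. We may assume $b_0\ge1$, and we have $\Delta_{b_0}\le1/10$.

Order the entries of $h$ by decreasing modulus. For $b_i=2^ib_0<N$, let $S_i$ contain the entries of rank in $(b_i,2b_i]$. Then $|h_{S_i}|_2\le2Rb_i^{1/2-1/\pi}$. Moreover,
$$\|A_S^TA_{S_i}\|\lesssim\Delta_{b_i}.$$
If $\Delta_{b_i}\le1$, this follows from the isometry bound on $S\cup S_i$. Otherwise it follows from $\|A_S\|\|A_{S_i}\|\le(1+\Delta_{b_0})(1+\Delta_{b_i})$. Consequently
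$$|A_S^TAh_{S^c}|_2\lesssim R\mu^{-1/2}\sum_ib_i^{1/\pi'}\sqrt{\log(eN/b_i)}\lesssim RN^{1/\pi'}\mu^{-1/2}.$$
On $S$ we have $t\le|h_k|/4$, and $\|A_S^TA_S-I\|\le1/4$. Therefore
$$\tfrac34|h_S|_2\le\big|(|A^TAh|-t)_+\big|_2+\tfrac14|h_S|_2+|A_S^TAh_{S^c}|_2.$$
Since $|h_S|_p\le|h_S|_2$, the lemma follows. □

### 4.2. Proof of Proposition 4.2

Given $(\mathbb X,w)$, observing $T$ is equivalent to observing $PY$. Here $P$ is the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(w_l(X_i))_i$, so its rank is at most $m$. The conditional Kullback–Leibler divergence between the laws under $f$ and under $0$ is $|Pf(\mathbb X)|_2^2/2$. Below, $N=2^j$ and $\Psi_j=(\psi_{j,k}(X_i))_{i,k}$.

• *The term $(\log n/(nm))^{\alpha_3}$.* Take $N^{2\sigma+2}\asymp nm/\log n$. Then $\log N\asymp\log n$ and $N\lesssim n^{1/(1+\sigma)}$. Lemma 4.2 gives
$$\mathbb E\operatorname{tr}(\Psi_j^TP\Psi_j)\le m\,\mathbb E\|\Psi_j^T\Psi_j\|\lesssim nm.$$
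The $N$ functions $c_0R_j\psi_{j,k}$, with $c_0\le1$, belong to the ball. By (2.1), they are separated by a constant multiple of $N^{-s'}$ in $\mathbb L^p$. Their average divergence from $0$ is
$$\frac{c_0^2R_j^2}{2N}\,\mathbb E\operatorname{tr}(\Psi_j^TP\Psi_j)\lesssim c_0^2\log N.\tag{4.8}$$
For $c_0$ small, Fano's inequality gives the lower bound $cN^{-s'}$.

• *The term $\varphi_n$.* The trace above is also at most $\operatorname{tr}(\Psi_j^T\Psi_j)$, whose mean is $O(nN)$. The same argument with $N^{2\sigma+1}\asymp n/\log n$ gives $(\log n/n)^{\alpha_2}$. Assouad's lemma, applied to $cN^{-s-1/2}\sum_k\pm\psi_{j,k}$ with $N^{2s+1}\asymp n$, gives $n^{-\alpha_1}$.

• *The term $m^{-s}$.* Take $2m\le N<4m$ and $f=MN^{-s-1/2}\sum_k\theta_k\psi_{j,k}$, with $\theta$ uniform on $[-1,1]^N$. Condition on $(\mathbb X,w,z)$. Then any estimate $\hat\theta$ is a function of an orthogonal projection of $\theta$ of rank $N/2$.

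A ball of radius $a$ in $\mathbb R^d$ has volume at most $(5a/\sqrt d)^d$. By Fubini's theorem, the part of the cube on which $|\hat\theta-\theta|_2\le\sqrt N/50$ has volume at most
$$(5\sqrt2)^{N/2}(5\sqrt2/50)^{N/2}=1.$$
So $\|\hat f-f\|_p\ge\|\hat f-f\|_2\ge MN^{-s}/50$ with probability at least $1/2$.

• *The term $m^{-\kappa}$ for fixed weights.* The weights need not be integrable. The following lemma, proved below, regularizes them.

**Lemma 4.4.** *For every measurable $w:[0,1]\to\mathbb R^m$ and every $\Lambda>0$, there is $\tau:[0,1]\to[0,1]$ such that $\mathbb P(\tau(X_1)<1)\le2m/\Lambda$ and, for almost every $x$ and all $v\in\mathbb R^m$,*
$$\tau(x)\langle v,w(x)\rangle^2\le\Lambda\int\tau\langle v,w\rangle^2g<\infty.$$

Take $\Lambda=n/(8\log(10m))$ and $E=\{\tau<1\}$. Let $U=(U_1,\dots,U_d)$, $d\le m$, be an orthonormal basis in $\mathbb L^2(g)$ of the space of functions $\sqrt\tau\langle v,w\rangle$. Then $|U|_2^2\le\Lambda$. By Lemma 4.2, the event
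$$\Omega=\Big\{\sum_iU(X_i)U(X_i)^T\succeq nI/2\Big\}$$
has probability at least $9/10$.

Let $h$ be a bounded function satisfying the $d$ linear constraints $\int_{E^c}hUg=0$, and put $Z=\sum_i(h1_{E^c}U)(X_i)$. Any vector $a=(\langle v,w(X_i)\rangle)_i$ in the range of $P$ satisfies $\sqrt{\tau(X_i)}\,a_i=\langle u,U(X_i)\rangle$ for some $u\in\mathbb R^d$. On $\Omega$, we have $|a|_2^2\ge n|u|_2^2/2$, and so
$$\sum_i(h1_{E^c})(X_i)a_i=\langle u,Z\rangle\le\sqrt{2/n}\,|a|_2|Z|_2.$$
Thus $|P(h1_{E^c})(\mathbb X)|_2^2\le2|Z|_2^2/n$ on $\Omega$. For $h1_E$ we only use that $P$ is a contraction. Since $Z$ is centered,
$$\mathbb E\big[1_\Omega|Ph(\mathbb X)|_2^2\big]\le\int h^2Hg,\qquad H=2n1_E+4|U|_2^2.\tag{4.9}$$
Note that $\int Hg\lesssim m\log(10m)$.

Let $N\ge8m$. Since $\sum_k\psi_{j,k}^2\le CN$, there is a set $\mathcal K$ of $N/2$ indices with $\int\psi_{j,k}^2Hg\lesssim m\log(10m)$. For $h=\sum_{k\in\mathcal K}a_k\psi_{j,k}$, bounded overlap shows that (4.9) is at most $Cm\log(10m)|a|_2^2$.

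The constraints on $h$ read $\Pi a=0$, for an orthogonal projection $\Pi$ of $\mathbb R^{\mathcal K}$ of rank at most $m$. Some $k\in\mathcal K$ has $|\Pi e_k|_2^2\le2m/N\le1/4$. Take
$$a=c_0R_jL^{-1}(e_k-\Pi e_k),\qquad L=\begin{cases}2,&\pi\ge2,\\1+\sqrt{2m}\,N^{-1/\pi'},&\pi<2.\end{cases}$$
Hölder's inequality gives $|e_k-\Pi e_k|_\pi\le L$, so $h$ belongs to the ball. Also $a_k\ge3c_0R_j/(4L)$ and $|a|_2\le c_0R_j$.

Because $\sigma>0$, (4.9) is at most $Cc_0^2m\log(10m)N^{-2\sigma-1}\le Cc_0^2$. For $c_0$ small, the laws of $(\mathbb X,T)$ under $0$ and under $h$ are therefore at total variation distance at most $1/2$. The two-point bound and (2.1) give
$$\mathcal R^{\rm fix}(n,m)\gtrsim\|h\|_p\gtrsim N^{-s'}/L.$$
Choosing $N\asymp m$ yields $m^{-s'}$ if $\pi\ge2$, and $m^{-(s-1/2+1/p)}$ if $\pi<2$. For $1<\pi<2$, choosing $N\asymp m^{\pi'/2}$ yields $m^{-\pi's'/2}$. □

*Proof of Lemma 4.4.* We use an iteration of the kind that defines the scatter estimators of Maronna (1976). First set $\tau=0$ on a set of probability at most $m/\Lambda$ outside which $w$ is bounded, and replace $w$ by $0$ there. Restrict $\mathbb R^m$ to the smallest subspace containing $w(X_1)$ almost surely. Starting from $\tau_0=1$, define
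$$\Sigma_i=\int\tau_iww^Tg,\qquad D_i=w^T\Sigma_i^{-1}w,\qquad\tau_{i+1}=\min(1,\Lambda/D_i).$$
Each $\tau_i$ is positive, so $\Sigma_i$ is invertible. By induction, $\tau_i$ and $\Sigma_i$ decrease while $D_i$ increases. Moreover,
$$\Lambda\,\mathbb P(\tau_{i+1}(X_1)<1)\le\int\tau_{i+1}D_ig=\operatorname{tr}(\Sigma_i^{-1}\Sigma_{i+1})\le m.$$
These events increase with $i$, so $\lim_i\tau_i$ is less than one with probability at most $m/\Lambda$. Finally, the Cauchy–Schwarz inequality gives $\tau_{i+1}\langle v,w\rangle^2\le\Lambda v^T\Sigma_iv$. Let $i\to\infty$. □

### 4.3. Proof of Theorem 3.2

• *Part (i).* Let $\nu=\lceil C_3\log n\rceil$, $\lambda=C_4\sqrt{\log n/n}$ and $B=\lfloor cm/(\nu\log n)\rfloor$. If $B=0$, the estimator $0$ suffices. Otherwise use the levels with $2^j\le n/\log^4n$.

Store whole the levels with $2^j\le B$, and put $I_{j,k}=\{\hat\beta_{j,k}\}$ for them. Hash each other level with $4\nu$ rows of $B$ buckets. There, let $I_{j,k}=[V_{(\nu)},V_{(3\nu+1)}]$, in terms of the order statistics of the row estimates. For $c$ small, at most $m$ averages are used.

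Let $\tilde\beta_{j,k}$ be the point of $I_{j,k}+[-\lambda,\lambda]$ closest to $0$. This is the shrinkage principle of Donoho et al. (1995), applied to a data-driven interval.

By (4.2) with $q=\nu$, outside probability $Cne^{-\nu}$, all the levels satisfy $|\xi_j|_\infty\le\lambda$ and $|\xi_j|_2^2\lesssim(2^j+\nu)/n$. On this event, (4.7) gives $Q(x_j)\le1/8$ for
$$x_j=C(\lambda+\theta2^{j/2}+y_j),\qquad\theta=(nB)^{-1/2},$$
where $y_j=R_jB^{-1/\pi}$ if $\pi\le2$, and $y_j=R_j2^{j(1/2-1/\pi)}B^{-1/2}$ if $\pi>2$. For whole levels put $x_j=\lambda$.

The row errors are symmetric. So Hoeffding's inequality shows that, outside probability $Cne^{-\nu/8}$, every $I_{j,k}$ contains $\hat\beta_{j,k}$ and lies within $x_j$ of it. Then
$$|\tilde\beta_{j,k}-\beta_{j,k}|\lesssim\min(|\beta_{j,k}|,x_j).$$
We always have $|\tilde\beta_{j,k}|\le|\hat\beta_j|_1$, whose moments are polynomial in $n$. For $C_3$ large, the exceptional event thus contributes $O(1/n)$ to the risk.

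If $\pi\ge p$, the whole levels contribute $O(\lambda^{2\alpha_1})$ and the hashed levels $O(B^{-s})$. If $\pi<p$, a threshold $x$ at level $j$ contributes at most a constant times
$$\min\big(2^{j/2}x,\ 2^{j(1/2-1/p)}x^{1-\pi/p}R_j^{\pi/p},\ 2^{-js'}\big).$$
This expression is subadditive in $x$, so we treat the three parts of $x_j$ separately. For the first two, its logarithm is concave and piecewise linear in $j$.

- For $x=\lambda$, the values at the two breakpoints have orders $\lambda^{2\alpha_1}$ and $\lambda^{2\alpha_2}$. The sum is at most $C\log n$ times their maximum.
- For $x=\theta2^{j/2}$, they have orders $\theta^{s/(s+1)}$ and $\theta^{2\alpha_3}$, and the middle slope is $1-\pi(s+1)/p$. If this slope is positive, the sum is $O(\theta^{2\alpha_3})$. Otherwise it is $O(\theta^{s/(s+1)}\log n)$, and $\theta^{s/(s+1)}\le n^{-\alpha_1}+B^{-s}$.
- For $x=y_j$, the middle expression decreases geometrically over $2^j>B$, starting from order $B^{-s}$.

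The discarded levels contribute $O((\log^4n/n)^{\min(s,s')})$. Since $B\asymp m/\log^2n$, part (i) follows.

• *Part (ii).* Let $\mathcal J$ be the set of integers $j$ such that $2^{j(2\sigma+2)}=nm/\log^2n$ for some $s\in[s_1,s_2]$. It has at least $c\log n$ elements. Apply Lemma 4.2 to the wavelets of all these levels together. This gives
$$\sum_{j\in\mathcal J}\mathbb E\operatorname{tr}(\Psi_j^TP\Psi_j)\lesssim nm.$$
Some $j\in\mathcal J$ therefore has $\mathbb E\operatorname{tr}(\Psi_j^TP\Psi_j)\lesssim nm/\log n$. For the corresponding $s$, (4.8) holds again. Fano's inequality gives the lower bound $c2^{-js'}=c(\log^2n/(nm))^{\alpha_3}$. □
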